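# A minimax threshold at dimension one for quantile autoregressions with bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile autoregression is a random coefficient model driven by one uniform variable per period. Its standard estimation theory requires the response to be monotone in that variable. We study how accurately the law of the coefficients can be estimated in Wasserstein distance without monotonicity or smoothness. The coefficients are bounded, the order is known, and the lag vector satisfies a minorization condition on one fixed cube, which may be small. If the support of the law is at most one-dimensional at all locations and scales, with covering constant $M$, the minimax risk is at most $Cn^{-c/M}$. For cubes in the positive orthant and suitable model constants, we prove converses. The order $1/M$ of the exponent is correct, and in every dimension greater than one the risk is at least a negative power of $\log n$. In the same setting, a process that switches independently among $K$ monotone quantile autoregressions has minimax risk $n^{-1/(4K-2)+o(1)}$. Corresponding bounds are given for the size of detectable structural breaks.

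## 1. Introduction

In many time series the effect of past observations depends on the size of the current shock. The quantile autoregressions of Koenker and Xiao [17] describe this by letting all autoregressive coefficients be functions of one uniform variable. If the response is increasing in that variable, the coefficient functions are regression quantiles. Under regularity conditions they can then be estimated at the rate $n^{-1/2}$.

Monotonicity is a serious restriction, because the process generates its own regressors. Aue, Cheung, Lee and Zhong [2], who use quantile autoregressions to segment nonstationary series, note that it need not be reasonable, and their own asymptotic results concern only the segmentation. Their examples bear this out. The simulation model $y_t=(0.85+0.25u_t)y_{t-1}+\Phi^{-1}(u_t)$ is not monotone when $y_{t-1}<-4\sqrt{2\pi}$. The model fitted to Treasury bill rates is not monotone when both lags equal one. The usual remedies are to use only states at which monotonicity holds [9, 11], to build it into the model [1], or to rearrange fitted quantile curves [7]. They leave open what can be learned about the coefficients when it fails.

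The theory of general random coefficient regression gives little encouragement. The coefficient law can be estimated consistently [3], and polynomial rates are available when the regressors are very heavy-tailed [13]. With regressors of bounded range, however, the problem is a form of limited-angle tomography. Hohmann and Holzmann [14] and Gaillac and Gautier [10] obtain logarithmic minimax rates under Sobolev-type conditions, and the polynomial rates in [10] require supersmooth densities.

This paper locates the boundary between the two behaviors in terms of the dimension of the support of the coefficient law. We assume bounded coefficients and a minorization condition for the lag vector on some cube. The lower bounds are proved for cubes in the positive orthant, under the restrictions on the constants listed in Section 4.

1. If the support is at most one-dimensional, uniformly over locations and scales, the rate is polynomial. Atoms, jumps, corners and self-intersections are allowed. So are arbitrary piecewise monotone coefficient functions, whatever the signs of the lags.
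2. In every dimension $s>1$, no polynomial rate is possible. Similarly, slopes that are Lipschitz functions of the innovation admit a polynomial rate, while Hölder functions of any order below one do not.
3. For independent switching among $K$ monotone quantile autoregressions, the minimax exponent is exactly $1/(4K-2)$.

The exponent in the third result is the one found by Heinrich and Kahn [12] for parametric mixtures with $K$ components; see also [22]. Thus it does not change when each component is an arbitrary bounded linear quantile model. Semiparametric mixtures of regressions and of quantile regressions are studied in [15, 21].

The main step is a deterministic inequality, which bounds the distance between two laws by a power of the distance between their projections in a narrow range of directions. A comparison of this kind for laws with finitely many atoms, using all directions, appears in [8]. Our proof combines a variant of Turán's inequality for exponential sums [20] with Remez's inequality, used much as in [18], and proceeds one scale at a time. The strategy is in the spirit of the fractal uncertainty principle of Bourgain and Dyatlov [5]. For the third result we adapt the interpolation argument of Wu and Yang [22] to nodes that move along curves.

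Section 2 introduces the model and the classes of coefficient laws. Section 3 defines an estimator and a segmentation procedure. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2. Quantile autoregressions without monotonicity

Fix $p\ge1$ and let $d=p+1$. Put $Z_t=(y_{t-1},\dots,y_{t-p})'$ and $X_t=(1,Z_t')'$. We observe $Z_1,y_1,\dots,y_n$ from
$$
y_t=X_t'b_t,\qquad b_t=\theta(u_t)=\{\theta_0(u_t),\dots,\theta_p(u_t)\}'. \tag{2.1}
$$
The $u_t$ are independent, uniform on $[0,1]$ and independent of $Z_1$. The function $\theta$ is measurable, and $|\theta|\le R$ for a known $R$. Stationarity is not assumed. The data depend on $\theta$ only through the law $\mu$ of $b_t$, so $\mu$ is the object to be estimated.

For $z\in\mathbb R^p$ we always write $x=(1,z')'$. Let $\mu_z$ be the law of $x'b$ under $\mu$, which is the conditional law of $y_t$ given $Z_t=z$. Errors are measured by the Wasserstein distance
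$$
W(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu): f\text{ is 1-Lipschitz}\Big\}.
$$
On the real line, $W$ is the $L^1$ distance between quantile functions. Since $W(\mu_z,\nu_z)\le|x|W(\mu,\nu)$, an estimate of $\mu$ gives conditional quantiles at all states, including states never observed. If $\theta_j$ is nondecreasing, it is the quantile function of the $j$th marginal of $\mu$. The corresponding quantile function $\hat\theta_j$ of an estimate $\hat\mu$ then satisfies $\int_0^1|\hat\theta_j-\theta_j|\le W(\hat\mu,\mu)$.

Fix a closed cube $B\subset\mathbb R^p$ with nonempty interior. Only observations with $Z_t\in B$ will be used. We consider three classes of laws on the ball $\{|b|\le R\}$.

- **$\mathcal D(s,M)$.** For all $0<\rho\le r$, the part of the support in any ball of radius $r$ can be covered by at most $M(r/\rho)^s$ closed balls of radius $\rho$. This says that the Assouad dimension is at most $s$, with constant $M\ge1$.
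- **$\mathcal H(\alpha)$.** On the support, the slope vector is a function of the intercept that is Hölder continuous with exponent $\alpha$ and constant one.
- **$\mathcal Q(K)$.** The law arises from a function $\theta$ for which $[0,1]$ splits into at most $K$ intervals, on each of which $x'\theta(u)$ is nondecreasing for all $z\in B$.

The class $\mathcal Q(1)$ is the usual monotone model. A process in $\mathcal Q(K)$ chooses one of $K$ monotone models independently in each period, and the choice is not observed.

**Proposition 2.1.** *The law of $\theta(u_t)$ belongs to $\mathcal D(1,M)$ in each of the following cases.*

*(a) Each $\theta_j$ consists of at most $K$ monotone pieces. Then $M=3d^{3/2}K$.*

*(b) For each $z\in B$, the function $x'\theta(\cdot)$ consists of at most $K$ monotone pieces, which may depend on $z$. Then $M=CK$, where $C$ depends only on $p$ and $B$.*

*(c) The slope vector is an $L$-Lipschitz function of the intercept. Then $M=3(1+L)$.*

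Part (a) with $K=1$ covers all bounded models whose coefficients are monotone functions of $u_t$, even if $X_t'\theta(\cdot)$ is never monotone. With $K=3$ it covers the cubic Treasury bill model of [2].

## 3. Estimation and segmentation

### 3.1. Estimation of the coefficient law

Let $n\ge2$. For each integer $\ell\ge1$ with $\ell^p\le n$, partition $B$ into $\ell^p$ congruent cubes $Q$ with centers $z_Q$. These are the cubes of *level* $\ell$. A *run* in $Q$ is a set of $N_\ell=\lceil\ell^2\log n\rceil$ successive times at which $Z_t\in Q$. Its empirical law is that of the corresponding $y_t$. Put
$$
C_0=4\max_{z\in B}|x|+\operatorname{diam}B .
$$

Let $\ell_n$ be the largest level at which every cube has a run, with $\ell_n=0$ if there is none. Call a law $\nu$ *compatible* if, for every cube $Q$ of level $\ell_n$, the empirical law of the first run in $Q$ is within $W$-distance $2C_0R/\ell_n$ of $\nu_{z_Q}$.

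For each integer $M$, fix a countable $W$-dense subset of $\mathcal D(1,M)$. Take the smallest $M$ whose subset contains a compatible law, and let $\hat\mu$ be the first such law. If there is none, or if $\ell_n=0$, let $\hat\mu$ be the point mass at zero. The estimator thus selects a law of least geometric complexity among those that fit, and it does not use the true value of $M$.

### 3.2. Piecewise quantile autoregressions

In the piecewise model of [2] there are dates $0=k_0<k_1<\dots<k_{m+1}=n$. The $b_t$ are independent, with law $\mu_j$ for $k_{j-1}<t\le k_j$. We assume that all $\mu_j$ are supported in $\{|b|\le R\}$.

Call a time interval *unstable* if it contains two runs in the same cube, of some level $\ell$, whose empirical laws are more than $2C_0R/\ell$ apart. Set $\hat k_0=0$, and let $\hat k_j$ be the first $t\le n$ for which $(\hat k_{j-1},t]$ is unstable. Let $\hat m$ be the number of dates found. As in multiscale quantile segmentation [16], simultaneous local tests protect against overestimating $m$.

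## 4. Large sample results

For two coefficient laws put
$$
\Delta(\mu,\nu)=\sup_{z\in B}W(\mu_z,\nu_z).
$$
This measures how much their conditional quantiles differ over the cube.

**Theorem 4.1.** *There are constants $C,c>0$, depending only on $p$ and $B$, such that for all $M\ge1$ and $\mu,\nu\in\mathcal D(1,M)$,*
$$
W(\mu,\nu)\le CR\,\{\Delta(\mu,\nu)/R\}^{c/M}.
$$

The statistical consequence holds in finite samples and needs no mixing condition.

**Theorem 4.2.** *Let $\mu\in\mathcal D(1,M)$ and let $Z_1$ have any law. With probability at least $1-1/n$,*
$$
W(\hat\mu,\mu)\le CR\,\ell_n^{-c/M},
$$
*where $C,c>0$ depend only on $p$ and $B$. The bound is void if $\ell_n=0$.*

The level $\ell_n$ is observable. Suppose, for example, that the process is stationary, has summable strong mixing coefficients, and that $Z_t$ has a density bounded below on $B$. The number of visits to each cube then has variance $O(n)$. Chebyshev's inequality and a union bound give $\ell_n\ge\lfloor n^{1/(3p+1)}\rfloor$ with probability tending to one.

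Coefficients with exponential tails can also be treated, provided their support satisfies the covering condition. Take $R$ to be a large multiple of $\log n$ and couple $\mu$ with its normalized restriction to the ball. The bound then holds with probability $1-O(1/n)$, up to an additive $O(1/n)$. This covers the Gaussian example in the Introduction.

For minimax statements we fix $q\ge1$ and $\kappa>0$ and impose a uniform design condition.

**(D)** For each $t$, the conditional law of $Z_{t+q}$ given $Z_1,\dots,Z_t$ almost surely dominates $\kappa$ times Lebesgue measure on $B$.

For a class $\mathcal C$, let $\mathcal R_n(\mathcal C)=\inf_{\tilde\mu}\sup E\,W(\tilde\mu,\mu)$. The infimum is over all estimators. The supremum is over $\mu\in\mathcal C$ and initial laws for which (D) holds. The lower bounds use the following restriction on the constants.

**(P)** $B\subset[\beta_1,\beta_2]^p$ with $\beta_1>0$, and $R\ge\beta_2+2$, $q\ge p$, $\kappa\le\{2(\beta_2-\beta_1)\}^{-p}$.

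**Theorem 4.3.** *(a) There are $C,c>0$, independent of $M$ and $n$, such that*
$$
\mathcal R_n\{\mathcal D(1,M)\}\le Cn^{-c/M}.
$$
*Under (P), the following also hold for all sufficiently large $n$.*

*(b) If $M\ge6$, then $\mathcal R_n\{\mathcal D(1,M)\}\ge n^{-5/M}$.*

*(c) If $1<s\le2$ and $M$ exceeds a constant depending on $s$, then, for some $c_s>0$,*
$$
\mathcal R_n\{\mathcal D(s,M)\}\ge c_s(\log n)^{-1/(s-1)}.
$$

*(d) If $0<\alpha<1$, then, for some $c_\alpha>0$,*
$$
\mathcal R_n\{\mathcal H(\alpha)\}\ge c_\alpha(\log n)^{-1/(1-\alpha)}.
$$

The classes $\mathcal D(s,M)$ increase with $s$, and $\mathcal H(1)\subset\mathcal D(1,6)$. Under (P), the thresholds $s=1$ and $\alpha=1$ are therefore exact, and both boundary cases have polynomial rates. The lower bounds hold even if only the law of the intercept is to be estimated. The proof also shows that a bound on the length of a curve carrying $\mu$ does not give a polynomial rate.

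For the switching model the exponent can be determined exactly.

**Theorem 4.4.** *For every $K\ge1$ and $\eta>0$ there is a constant $C$ such that*
$$
\mathcal R_n\{\mathcal Q(K)\}\le Cn^{-1/(4K-2)+\eta}.
$$
*Under (P) there is also $c>0$ such that $\mathcal R_n\{\mathcal Q(K)\}\ge cn^{-1/(4K-2)}$ for large $n$.*

The estimator in this theorem differs from that of Section 3.1 and uses $K,\eta,q$ and $\kappa$. It needs no separation of the regimes and no smoothness of the design. The last result returns to segmentation.

**Corollary 4.1.** *In the piecewise model, let $\mu_j\in\mathcal D(1,M)$ for all $j$. With probability at least $1-1/n$, we have $\hat m\le m$ and the following implication holds. Suppose that for some integers $L,\ell\ge1$:*

- *every segment has length at least $2L$;*
- *for $j=1,\dots,m$, every cube of level $\ell$ has a run in $(k_j-L,k_j]$ and a run in $(k_j,k_j+L]$;*
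- *$W(\mu_j,\mu_{j+1})>CR\,\ell^{-c/M}$ for $j=1,\dots,m$.*

*Then $\hat m=m$ and $k_j<\hat k_j\le k_j+L$ for $j=1,\dots,m$. The constants depend only on $p$ and $B$.*

Under (D), with segment lengths proportional to $n$, breaks larger than $Cn^{-c/M}$ are therefore counted consistently. In the classes of Theorem 4.3(c) and (d), by contrast, there are breaks of the stated logarithmic sizes that no test detects consistently, even if the date is known.

## 5. Conclusions

For bounded coefficients and a well-visited cube of states, a one-dimensional coefficient support is enough for a polynomial rate, and no larger dimension is enough in general. Giving up monotonicity still has a cost in the worst case: the exponent is of order $1/M$, and it equals $1/(4K-2)$ for $K$ monotone regimes.

These are worst-case results, and they do not exclude faster rates at individual laws. We have not determined the exact exponent for the class in Proposition 2.1(a), and the constant $c$ produced by the proof is small. The estimators of $\mu$ involve a search over an infinite-dimensional class. Their efficient computation is not addressed here.

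## Appendix: Proofs

Unless stated otherwise, constants depend only on $p$ and $B$. Let $z_0$ be the center of $B$ and $\gamma$ half its side length. In the proofs of the upper bounds we represent $b$ by the coordinates $(a,v)$, where $a=x_0'b$ and $v\in\mathbb R^p$ is the slope vector. Then
$$
x'b=a+(z-z_0)'v .
$$
An invertible linear map changes $W$ and the covering constant only by bounded factors. Fourier variables are denoted by $(\omega,\xi)$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

**Proof of Proposition 2.1.** Suppose that $|b-\tilde b|\le L|e'(b-\tilde b)|$ on a set, for a unit vector $e$ and some $L\ge1$. This property passes to the closure. The projection of a ball of radius $r$ on $e$ splits into at most $3Lr/\rho$ intervals of length at most $\rho/L$. The part of the set above each interval has diameter at most $\rho$. So the covering constant is at most $3L$. Covering constants add under unions.

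This proves (c). In (a), split $[0,1]$ into at most $dK$ intervals on which all coordinates are monotone. On each of them the inequality holds with $L=\sqrt d$ and $e=d^{-1/2}(\pm1,\dots,\pm1)'$. For (b), choose $d$ affinely independent states $z_i\in B$ and apply (a) in the coordinates $x_i'b$. ∎

The first lemma is an inequality of Turán type in which large exponents are discounted.

**Lemma A.1.** *Let $f(\lambda)=\sum_jw_je^{-\lambda t_j}$ be a finite sum with $t_j\ge0$ and $\sum_j(1+t_j)^{-3/4}\le H$. Then, for all $\lambda\ge0$,*
$$
|f(\lambda)|\le e^{\lambda+6H}\max_{[0,H]}|f| .
$$

**Proof.** Put $h_j=(1+t_j)^{-3/4}$ and $q_j=\exp\{-(1+t_j)^{1/4}\}$. Define commuting operators by $P_jg(\lambda)=g(\lambda)-q_jg(\lambda-h_j)$. Then $P_j$ annihilates $e^{-(1+t_j)\lambda}$.

Let $g(\lambda)=e^{-\lambda}f(\lambda)1\{\lambda\ge0\}$ and $P=\prod_jP_j$. Since $\sum_jh_j\le H$, the function $Pg$ vanishes outside $[0,H]$. Also $\|P_j\tilde g\|_\infty\ge(1-q_j)\|\tilde g\|_\infty$ for every bounded $\tilde g$. Hence
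$$
\prod_j(1-q_j)\,\|g\|_\infty\le\|Pg\|_\infty\le\prod_j(1+q_j)\max_{[0,H]}|f| .
$$
The claim follows from
$$
\log\frac{1+q_j}{1-q_j}\le\frac{2q_j}{1-q_j^2}=\frac1{\sinh\{(1+t_j)^{1/4}\}}\le6h_j .\qquad∎
$$

**Lemma A.2.** *Let $F$ be entire and let $G\subset[-1,1]$ have measure at least one. For every integer $m\ge1$,*
$$
|F(0)|\le8^m\sup_G|F|+2^{-m}\max_{|\zeta|\le16}|F(\zeta)| .
$$

**Proof.** Remez's inequality [4] gives $\max_{[-1,1]}|P|\le8^m\sup_G|P|$ for real polynomials of degree at most $m$. It extends to complex polynomials by rotating and taking real parts. Apply it to the Taylor polynomial of $F$ at zero. By Cauchy's estimates, this polynomial differs from $F$ on $[-1,1]$ by at most $16^{-m}\max_{|\zeta|\le16}|F|$. ∎

**Proof of Theorem 4.1.** By scaling, take $R=1$. Since $W\le2$, it suffices to prove $W(\mu,\nu)\le C\Delta^{c/M}$ for every $\Delta\in(0,1]$ with $\Delta\ge\Delta(\mu,\nu)$.

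Let $\sigma=\mu-\nu$, and let $E$ be the union of the two supports. It has covering constant at most $CM$ and lies in $\{|a|\le A_0\}$ for a constant $A_0$. If $\omega\ne0$ and $|\xi|\le\gamma|\omega|$, then $\omega a+\xi'v=\omega x'b$ with $z=z_0+\xi/\omega\in B$. Therefore
$$
|\hat\sigma(\omega,\xi)|\le|\omega|\Delta\qquad\text{for }|\xi|\le\gamma|\omega|. \tag{A.1}
$$

Put $\rho=\Delta^{1/3}$. Let $\phi$ be a smooth probability density supported in $[-1,1]$, and let $\phi_\rho=\rho^{-1}\phi(\cdot/\rho)$. For $\lambda>0$ define
$$
V_\lambda(a,v)=\int\phi_\rho(a-\tilde a)\,e^{-\lambda|v-\tilde v|^2}\,d\sigma(\tilde a,\tilde v),
$$
and put $A(\lambda)=\|V_\lambda\|_\infty$ and $A^*(\lambda)=\sup_{0<\lambda'\le\lambda}A(\lambda')$. Trivially $A(\lambda)\le C/\rho$. We will show that $A(\lambda)/\rho$ grows at most like a power of $\lambda$.

*Step 1: $V_\lambda$ is close to an entire function of $a$.* We have
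$$
\hat V_\lambda=\hat\phi(\rho\omega)(\pi/\lambda)^{p/2}e^{-|\xi|^2/(4\lambda)}\hat\sigma=2^{p/2}e^{-|\xi|^2/(8\lambda)}\hat V_{2\lambda}.
$$
Define $U_\lambda$ by $\hat U_\lambda=g(\omega/\sqrt\lambda,\xi/\sqrt\lambda)\hat V_{2\lambda}$, where
$$
g(\omega,\xi)=2^{p/2}e^{-|\xi|^2/8}\chi\big(\gamma\omega/\sqrt{1+|\xi|^2}\big).
$$
The difference $\hat V_\lambda-\hat U_\lambda$ is bounded by $|\hat V_\lambda|$ and vanishes outside the cone in (A.1). Fourier inversion gives
$$
\|V_\lambda-U_\lambda\|_\infty\le C\Delta\int|\omega\,\hat\phi(\rho\omega)|\,d\omega\le C\Delta\rho^{-2}=C\rho. \tag{A.2}
$$

On the support of $g$ we have $|\omega|\le C(1+|\xi|)$. So, for real $t$, all derivatives of $e^{-t\omega}g$ up to order $d+1$ have $L^1$ norm at most $Ce^{Ct^2}$. Its inverse Fourier transform then has $L^1$ norm at most $Ce^{Ct^2}$ as well. It follows that $U_\lambda$ is entire in $a$, with
$$
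|U_\lambda(a+i\tau,v)|\le Ce^{C\lambda\tau^2}A(2\lambda). \tag{A.3}
$$

*Step 2: on half of the slices, $V_\lambda$ is controlled by coarser scales.* Let $H=C_1M$, with $C_1$ a large constant. Fix $\lambda>0$ and a point $(a_0,v_0)$. Put $r=(128H/\lambda)^{1/2}$ and $I=[a_0-r,a_0+r]$. We claim that some $G\subset I$ of measure at least $r$ satisfies
$$
\sup_{a\in G}|V_\lambda(a,v_0)|\le1\{\lambda>1\}\,e^{134H}\{A^*(\lambda/128)+C\lambda\rho\}. \tag{A.4}
$$
If $\lambda\le1$, then $r\ge2(A_0+1)$ for large $C_1$. Since $V_\lambda$ vanishes for $|a|>A_0+1$, the claim holds. If $\lambda>1$ and $r<\rho$, it holds because $A(\lambda)\le C/\rho\le C\rho/r^2\le C\lambda\rho$.

Now let $\lambda>1$ and $r\ge\rho$. Choose a maximal set of points $(a_j,v_j)\in E$, $j\ge1$, with mutual distances greater than $\rho$. A ball of radius $r'\ge\rho$ contains at most $CMr'/\rho$ of them. Put
$$
t_j=\frac{|v_j-v_0|^2}{r^2},\qquad h(a)=\sum_{j:\,|a_j-a|\le2\rho}(1+t_j)^{-3/4},\qquad T(a)=\int\phi_\rho(a-\tilde a)\,d|\sigma| .
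$$
Only points with $|a_j-a_0|\le3r$ contribute to $h$ on $I$. Grouping them dyadically by $|v_j-v_0|/r$ gives
$$
\int_Ih(a)\,da\le4\rho\sum_{i\ge0}CM\,\frac{2^ir}{\rho}\,2^{-3i/2}\le CMr .
$$
Also $\int T\le2$. If $C_1$ is large, Markov's inequality shows that $G=\{a\in I:h(a)\le H,\ T(a)\le4/r\}$ has measure at least $r$.

Partition $E$ into Borel sets $E_j$ lying within distance $\rho$ of $(a_j,v_j)$. For $a\in G$ put
$$
w_j=\int_{E_j}\phi_\rho(a-\tilde a)\,d\sigma,\qquad f(u)=\sum_jw_je^{-ut_j}.
$$
Since $w_j=0$ unless $|a_j-a|\le2\rho$, Lemma A.1 applies to $f$. The function $e^{-\lambda'|v|^2}$ is $\sqrt{\lambda'}$-Lipschitz, so for $0<\lambda'\le\lambda$,
$$
|V_{\lambda'}(a,v_0)-f(\lambda'r^2)|\le\sqrt\lambda\,\rho\,T(a)\le4\lambda\rho .
$$
Finally, $\lambda r^2=128H$, and $\lambda'r^2\le H$ means $\lambda'\le\lambda/128$. Lemma A.1 now gives (A.4).

*Step 3: combining the scales.* Apply Lemma A.2 to $F(\zeta)=U_\lambda(a_0+r\zeta,v_0)$. Use (A.2)–(A.4) and take the supremum over $(a_0,v_0)$. For all $\lambda>0$ and integers $m\ge1$, we obtain
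$$
A(\lambda)\le e^{C_2M}\Big[8^m\big\{1\{\lambda>1\}A^*(\lambda/128)+(1+\lambda)\rho\big\}+2^{-m}A(2\lambda)\Big], \tag{A.5}
$$
where $C_2$ does not depend on $m$.

Let $N$ be the least integer with $e^{C_2M}\le2^{N-2}$, so that $N\le CM$, and take $m=2N$. Put
$$
w(\lambda)=\max(\lambda,1/128)^N,\qquad S=\sup_{\lambda>0}A(\lambda)/w(\lambda)<\infty .
$$
For $\lambda>1$ we have $A^*(\lambda/128)\le128^{-N}Sw(\lambda)$. For all $\lambda$ we have $A(2\lambda)\le2^NSw(\lambda)$ and $1+\lambda\le2\cdot128^Nw(\lambda)$. Thus (A.5) yields
$$
S\le2^{N-2}\{2^{1-N}S+2^{13N+1}\rho\}.
$$
Hence $S\le2^{14N}\rho$, and $A(\lambda)\le(2^{14}\lambda)^N\rho$ for $\lambda\ge1$.

*Step 4: conclusion.* A 1-Lipschitz test function can be centered and multiplied by a fixed cutoff without changing its integral against $\sigma$. Its Lipschitz constant and $L^1$ norm are then at most $C$. The function $(\lambda/\pi)^{p/2}V_\lambda$ is the convolution of $\sigma$ with a probability density whose first absolute moment is at most $C(\rho+\lambda^{-1/2})$. Therefore
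$$
W(\mu,\nu)\le C\{\rho+\lambda^{-1/2}+\lambda^{p/2}A(\lambda)\}.
$$
Choose $\lambda$ so that $(2^{14}\lambda)^{N+p}=1/\rho$. If $\lambda\ge1$, the right-hand side is at most $C\lambda^{-1/2}$. If $\lambda<1$, the bound $W\le2\lambda^{-1/2}$ is trivial. Since $\lambda^{-1/2}=2^7\Delta^{1/\{6(N+p)\}}$, the theorem follows. ∎

**Lemma A.3.** *In the piecewise model, including the case $m=0$, the following holds with probability at least $1-1/n$. Every run in a cube $Q$ of level $\ell$ that lies within segment $j$ has empirical law within $W$-distance $C_0R/\ell$ of $(\mu_j)_{z_Q}$.*

**Proof.** Fix a level, a cube and a starting time in segment $j$. Whether $Z_t\in Q$ is determined before $b_t$ is drawn. So the coefficient vectors at the subsequent visits within the segment, continued by independent copies when the visits run out, are independent with law $\mu_j$.

Consider the first $N_\ell$ values of $x_Q'b$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within $2/\ell$ of the true one, except with probability $2n^{-8}$. This gives a $W$-distance of at most $4R\max_B|x|/\ell$. Replacing $x_Q'b_t$ by $y_t$ adds at most $R\operatorname{diam}B/\ell$. There are at most $n^3$ choices of level, cube and starting time. ∎

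**Proof of Theorem 4.2.** Work on the event of Lemma A.3, with $\ell_n\ge1$. Every law sufficiently close to $\mu$ is compatible. Hence $\hat\mu$ is compatible and lies in $\mathcal D(1,\lceil M\rceil)\subset\mathcal D(1,2M)$. At the centers of the cubes, $W(\hat\mu_z,\mu_z)\le3C_0R/\ell_n$. Since $z\mapsto\nu_z$ is $R$-Lipschitz for every law $\nu$ on the ball, $\Delta(\hat\mu,\mu)\le5C_0R/\ell_n$. Apply Theorem 4.1. ∎

All lower bounds come from one construction, for which we return to the original coordinates. Assume (P). Let $N\ge1$, and take numbers $1\le a_0<\dots<a_N$ with gaps of at least one. Let $w_j$ be proportional to $\prod_{i\ne j}(a_j-a_i)^{-1}$, with $\sum_j|w_j|=2$. These divided-difference weights alternate in sign and satisfy
$$
\sum_jw_ja_j^i=0\qquad(0\le i<N). \tag{A.6}
$$
In particular, their positive and negative parts $w^\pm$ are probability vectors.

Let $0<h\le1/2$, let $0<\varepsilon\le1/(2a_N)$, and let $f$ be a density on $[0,1]$. Define $\mu^\pm$ as follows. With probability $1/2$, the intercept is uniform on $[\beta_1,\beta_2]$ and the slopes vanish. Otherwise, draw $j$ from $w^\pm$ and $U$ from $f$ independently, and put
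$$
b=\{\beta_2+\varepsilon(a_j+U/2),\ hU,\ 0,\dots,0\}' .
$$
Each support consists of one base segment and a row of parallel teeth. Both processes are started from the same state in $B$.

**Lemma A.4.** *Both laws are supported in $\{|b|\le R\}$, and both processes satisfy (D) and $y_t\ge\beta_1$. The laws of the intercept are at $W$-distance at least $\varepsilon/4$. Uniformly over states with first coordinate $z_1\ge\beta_1$, the following hold, with constants that may depend on $\beta_1$.*

*(i) For a suitable $f$, the total variation distance between $\mu_z^+$ and $\mu_z^-$ is at most $(C\varepsilon a_N/h)^N$.*

*(ii) For $a_j=j+1$, $h=1/2$ and a suitable $f$, their squared Hellinger distance is at most $C_N\varepsilon^{2N}$.*

**Proof.** All coefficients are nonnegative, the intercept lies in $[\beta_1,\beta_2+1]$, and the only nonzero slope is at most $1/2$. This gives the bounds on $b$ and $y_t$. The base segment gives $y_t$ a conditional density of at least $1/\{2(\beta_2-\beta_1)\}$ on $[\beta_1,\beta_2]$, which implies (D). Half of the intercept mass of $\mu^+$ lies at distance at least $\varepsilon/2$ from the support of the intercept under $\mu^-$. This gives the bound $\varepsilon/4$.

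For (i) and (ii), the common base component can be discarded by convexity. After an affine change of $y$, the remaining conditional densities are
$$
g^\pm(y)=\sum_jw_j^\pm f(y-\delta a_j),\qquad\delta=\frac{\varepsilon}{\varepsilon/2+hz_1}\le\frac{\varepsilon}{h\beta_1}.
$$

For (i), let $f$ be the density of the mean of $N+1$ independent uniform variables. Then $\|f^{(N)}\|_1\le\{2(N+1)\}^N$. Taylor's formula and (A.6) give
$$
\|g^+-g^-\|_1\le2(\delta a_N)^N\|f^{(N)}\|_1/N!\le(C\delta a_N)^N .
$$

For (ii), let $f(y)$ be proportional to $\{y(1-y)\}^{2N}$ on $[0,1]$, so that $|f^{(N)}|\le C_Nf^{1/2}$. Put $\delta'=\delta a_N$. We may assume $\delta'\le1/4$. For $y\in[2\delta',1-\delta']$, the values of $f$ on $[y-\delta',y]$ are comparable up to a factor $C_N$. Taylor's formula then gives $(g^+-g^-)^2/(g^++g^-)\le C_N\delta^{2N}$ there. Outside this interval, both densities have mass at most $C_N\delta^{2N+1}$. ∎

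We use Le Cam's two-point bound in the following form. If the two laws of the sample are within total variation distance $1/2$, every estimator has risk at least $c\varepsilon$ under one of them. The total variation distance of the samples is at most $n$ times the bound in (i). In case (ii), successive integration shows that their Hellinger affinity is at least $(1-C_N\varepsilon^{2N})^n$ for small $\varepsilon$.

Take $N=2K-1$ in (ii), and let $\varepsilon$ be a small multiple of $n^{-1/(2N)}$. Each law then has $K$ teeth, and the risk under one of the two laws is at least
$$
c_K\,n^{-1/(4K-2)}. \tag{A.7}
$$

**Proof of Theorem 4.3.** (a) Let $\ell=\lfloor n^{1/(p+3)}\rfloor$. By (D), the number of visits to a cube of level $\ell$ stochastically dominates a binomial variable with parameters $\lfloor(n-1)/q\rfloor$ and $\kappa|B|\ell^{-p}$. Its mean is of order $\ell^3$, which is much larger than $N_\ell$. Chernoff's bound gives $P(\ell_n<\ell)\le1/n$ for large $n$. Apply Theorem 4.2, and use $W\le2R$ on the exceptional event.

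(b) Take $K=\lfloor M/3\rfloor-1$. The laws in (A.7) are supported on $K+1$ segments, so they belong to $\mathcal D(1,M)$. Moreover, $4K-2\ge2K>2M/9>M/5$.

(c) Let $g=2^{1/(s-1)}\ge2$, and let $J$ be the least integer with $N=2^J-1\ge\log(2n)$. Let the $a_j$ be the $2^J$ numbers $1+\sum_{i<J}\epsilon_ig^i$ with $\epsilon_i\in\{0,1\}$. Their gaps are at least one, and $a_N\le g^J\le C_s(\log n)^{1/(s-1)}$.

Fixing the digits of index at least $i$ divides these numbers into blocks of diameter less than $g^i$. The left endpoints of the blocks are at least $g^i$ apart, and each block splits into two at the next level. Hence the numbers in an interval of length $2r$ are covered by $C_s(r/\rho)^{s-1}$ intervals of length $\rho$.

With $h=1/2$, the union of the teeth is a bounded shear of the product of $\{\varepsilon a_j\}$ with an interval. So $\mu^\pm\in\mathcal D(s,M)$ once $M$ exceeds a constant depending on $s$. Take $\varepsilon=c/a_N$ with $c$ small. The bound in Lemma A.4(i) is then at most $e^{-N}\le1/(2n)$, and the claim follows.

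(d) Take $a_j=j+1$, $N=\lceil\log(2n)\rceil$ and $h=(\varepsilon/2)^\alpha$. If two support points have intercepts at distance $u$, their slopes differ by at most $\min(h,2hu/\varepsilon)\le u^\alpha$. Thus $\mu^\pm\in\mathcal H(\alpha)$. If $\varepsilon$ is a small multiple of $N^{-1/(1-\alpha)}$, the bound in Lemma A.4(i) is again at most $e^{-N}$. ∎

Two remarks in Section 4 follow in the same way. First, the choices $a_j=j+1$, $N=\lceil\log(2n)\rceil$, $h=1/N$ and $\varepsilon=c/N^2$ give laws carried by curves of bounded length, with risk at least $c(\log n)^{-2}$. Second, the total variation bound also compares a process that stays at $\mu^+$ with one that changes to $\mu^-$ at any date. Such a break cannot be detected consistently.

The upper bound in Theorem 4.4 needs a sharper inequality. Fix a Schwartz function $\psi$ whose Fourier transform is real and even, equals one on $\{1/2\le|\omega|\le2,\ |\xi|\le\gamma/8\}$, and vanishes outside $\{1/4\le|\omega|\le4,\ |\xi|\le\gamma/4\}$. From now on, $\Lambda$ ranges over $1,2,4,\dots$, and constants may also depend on $R,K,\eta,q$ and $\kappa$.

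**Lemma A.5.** *Let $0<\eta<1/2$. There are constants $m_0$ and $C$ with the following property. Let $\sigma=\mu-\nu$ with $\mu,\nu\in\mathcal Q(K)$, and let $0<\delta\le1/2$. Suppose that all moments of $\sigma$ of degree at most $m_0$ are bounded by $\delta$ in absolute value, and that*
$$
\Big|\int\psi\{\Lambda(b-\beta)\}\,d\sigma(b)\Big|\le\delta\qquad(\beta\in\mathbb R^d,\ \Lambda\le1/\delta).
$$
*Then $W(\mu,\nu)\le C\delta^{(1-2\eta)/(2K-1+\eta)}$.*

**Proof.** Put $k=2K$. Two points of the same monotone piece, suitably ordered, satisfy $(a-\tilde a)+\zeta'(v-\tilde v)\ge0$ for all $|\zeta|\le\gamma$. Hence $|v-\tilde v|\le|a-\tilde a|/\gamma$. So $\sigma$ is carried by $k$ graphs $v=g_i(a)$, where the $g_i:\mathbb R\to\mathbb R^p$ are $(1/\gamma)$-Lipschitz.

*Step 1: the observed frequencies.* Let $\psi_\Lambda=\Lambda^d\psi(\Lambda\,\cdot)$. For $\Lambda\le1/\delta$ we have $\|\psi_\Lambda*\sigma\|_\infty\le\Lambda^d\delta$. The neighborhood of radius $\delta^{-\eta/d}/\Lambda$ of the support of $\sigma$ has volume at most $C\delta^{-\eta}\Lambda^{-p}$. Outside it, $|\psi_\Lambda*\sigma|$ has integral at most $C\delta$, because $\psi$ decays rapidly. Thus $\|\psi_\Lambda*\sigma\|_1\le C\Lambda\delta^{1-\eta}$. For larger $\Lambda$ this norm is at most $C$. Consequently,
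$$
D:=\sum_\Lambda\Lambda^{-1}\|\psi_\Lambda*\sigma\|_1\le C\delta^{1-2\eta}.
$$

Let $\mathcal B_\lambda$ be the set of functions bounded by one whose Fourier transform is supported in the ball of radius $\lambda$. By Bernstein's inequality, their partial derivatives of order $j$ are bounded by $\lambda^j$. Define
$$
S=\sup_{\lambda\ge1}\ \sup_{f\in\mathcal B_\lambda}\lambda^{-(k-1+\eta)}\Big|\int f\,d\sigma\Big|\le2 .
$$
We show that $S\le C(D+\delta)$.

*Step 2: interpolation.* Let $T\ge1$ be a constant to be chosen. The constants in Steps 2 and 3 do not depend on it. Take $\lambda\ge T$ and $f\in\mathcal B_\lambda$, and put $r=T/\lambda$. For nodes $v_1,\dots,v_k\in\mathbb R^p$, the Kergin interpolant of $f(a,\cdot)$ is
$$
\sum_{j=0}^{k-1}\int_{\Sigma_j}D_v^jf\Big(a,\sum_{i=1}^{j+1}s_iv_i\Big)[v-v_1,\dots,v-v_j]\,ds .
$$
Here $\Sigma_j$ is the simplex of probability vectors $(s_1,\dots,s_{j+1})$, with total mass $1/j!$. This polynomial in $v$ agrees with $f(a,\cdot)$ at all nodes, which need not be distinct [19].

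Take a smooth partition of unity in $v$ by translates of one bump along the lattice $r\mathbb Z^p$. Each member is supported in a ball of radius $Cr$. For each member, use as nodes the nearest-point projections of $g_1(a),\dots,g_k(a)$ onto its ball. These are Lipschitz in $a$. Multiply each interpolant by its member of the partition and sum. The resulting function $\tilde f$ equals $f$ on all $k$ graphs. The displayed formula and Bernstein's inequality give
$$
|\partial_v^\alpha\tilde f|\le CT^{k-1}r^{-|\alpha|}\quad(|\alpha|\le k),\qquad|\tilde f(a,v)-\tilde f(\tilde a,v)|\le CT^{k-1}\lambda|a-\tilde a|. \tag{A.8}
$$

*Step 3: splitting by frequency.* Let $P_\Lambda$ and $P'_\Lambda$ be the Fourier multipliers $\chi(\omega/\Lambda)$ and $\chi\{16|\xi|/(\gamma\Lambda)\}$. Let $\Lambda_0$ be the power of two in $[1/r,2/r)$. Telescoping gives the uniformly convergent expansion
$$
\tilde f=P_{\Lambda_0}P'_{\Lambda_0}\tilde f+\sum_{\Lambda>\Lambda_0}P_{\Lambda/2}(P'_\Lambda-P'_{\Lambda/2})\tilde f+\sum_{\Lambda>\Lambda_0}(P_\Lambda-P_{\Lambda/2})P'_\Lambda\tilde f .
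$$
The first term, with $\Lambda=\Lambda_0$, and the terms of the first sum have spectrum in a ball of radius $C\Lambda$. By (A.8) they are bounded by $CT^{k-1}(r\Lambda)^{-k}$. Their integrals against $\sigma$ therefore total at most
$$
CT^{k-1}S\sum_{\Lambda\ge\Lambda_0}(r\Lambda)^{-k}\Lambda^{k-1+\eta}\le CT^{-\eta}S\lambda^{k-1+\eta}.
$$
Each term of the second sum is bounded by $CT^{k-1}\lambda/\Lambda$ and is unchanged by convolution with $\psi_\Lambda$. Their integrals total at most $CT^{k-1}\lambda D$. Fix $T$ so that $CT^{-\eta}\le1/2$. Since $k\ge2$,
$$
\lambda^{-(k-1+\eta)}\Big|\int f\,d\sigma\Big|\le S/2+CT^{k-1}D\qquad(\lambda\ge T,\ f\in\mathcal B_\lambda).
$$

*Step 4: low frequencies and conclusion.* The dyadic frequency pieces of a function $F$ are bounded by $C\|F\|_{C^k}\Lambda^{-k}$. Hence $|\int F\,d\sigma|\le CS\|F\|_{C^k}$. The Taylor polynomials of $f\in\mathcal B_T$ converge to $f$ in $C^k$ on bounded sets, uniformly in $f$. Apply the last inequality to the Taylor remainder of degree $m_0$, multiplied by a fixed cutoff equal to one on the support. For large $m_0$, the remainder contributes at most $S/2$. The Taylor polynomial contributes at most $C\delta$.

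Together with Step 3, this gives $S\le S/2+C(D+\delta)$, so $S\le C\delta^{1-2\eta}$. Finally, the dyadic pieces of a bounded Lipschitz test function are of size $C/\Lambda$. Summing those below a frequency $\lambda\ge1$ and bounding the rest uniformly gives
$$
W(\mu,\nu)\le C(S\lambda^{k-2+\eta}+\lambda^{-1}).
$$
Optimizing over $\lambda$ yields $W(\mu,\nu)\le CS^{1/(k-1+\eta)}$. ∎

The next lemma deals with the unknown design. It uses the exponential weights argument from sequential prediction [6].

**Lemma A.6.** *Assume (D). Consider at most $n^C$ real measurable functions $\Gamma(z,y)$ such that, for $z\in B$, the map $b\mapsto\Gamma(z,x'b)$ is bounded by $C$ and is $Cn$-Lipschitz on the coefficient ball. The quantities*
$$
\int\!\!\int_B\Gamma(z,x'b)\,dz\,\mu(db)
$$
*have estimators whose largest error is at most $C'(\log n/n)^{1/2}$, with probability at least $1-1/n$, for all large $n$ and uniformly in $\mu$.*

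**Proof.** Put $\epsilon=(\log n/n)^{1/2}$, $n'=\lfloor(n-1)/q\rfloor$ and $t_i=1+iq$. Let $\mathcal G$ consist of the functions $z\mapsto\pm\Gamma(z,x'b)$, with $b$ in an $n^{-2}$-net of the ball. Its size is polynomial in $n$. Define recursively
$$
w_i=\kappa^{-1}1\{Z_{t_i}\in B,\ \bar g_i(Z_{t_i})<0\},\qquad d_i(g)=w_ig(Z_{t_i})-\int_Bg ,
$$
where $\bar g_i$ is the average of $\mathcal G$ with weights proportional to $\exp\{\epsilon\sum_{j<i}d_j(g)\}$. By (D),
$$
E\{d_i(\bar g_i)\mid Z_1,\dots,Z_{t_{i-1}}\}\le\int_B\min(\bar g_i,0)-\int_B\bar g_i\le0 .
$$

Let $\Psi_i=\sum_g\exp\{\epsilon\sum_{j\le i}d_j(g)\}$. Since $d_i$ is bounded on $\mathcal G$ and linear in $g$,
$$
\Psi_i\le\Psi_{i-1}\{1+\epsilon d_i(\bar g_i)+C\epsilon^2\}.
$$
Thus $E\Psi_{n'}$ is at most a power of $n$. Markov's inequality and the symmetry of $\mathcal G$ give $\max_g|\sum_id_i(g)|\le Cn\epsilon$, with probability at least $1-1/(2n)$.

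The Lipschitz condition extends this bound from the net to all $b$. Integrating over $\mu$ shows that
$$
\frac1{n'}\sum_{i=1}^{n'}w_i\int\Gamma(Z_{t_i},X_{t_i}'b)\,\mu(db)
$$
is within $C\epsilon$ of the target. The weight $w_i$ is determined before $b_{t_i}$ is drawn. So, by Azuma's inequality and a union bound, the estimators $(n')^{-1}\sum_iw_i\Gamma(Z_{t_i},y_{t_i})$ are all within $C\epsilon$ of the last display, with probability at least $1-1/(2n)$. ∎

**Proof of Theorem 4.4.** For the lower bound, consider the laws in (A.7). For $z\in B$, the value $x'b$ increases along each tooth. The base segment followed by the first tooth forms a single monotone piece. Thus $\mu^\pm\in\mathcal Q(K)$, and (A.7) applies.

For the upper bound, substitute $\xi=\omega(z-z_0)$ in the Fourier inversion formula for $\psi$. Since $\hat\psi$ is supported in $\{|\xi|\le\gamma|\omega|\}$, this gives $\psi(b)=\int_B\Gamma_0(z,x'b)\,dz$, where
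$$
\Gamma_0(z,y)=(2\pi)^{-d}\int\hat\psi\{\omega,\omega(z-z_0)\}\,|\omega|^pe^{i\omega y}\,d\omega .
$$
The function $\Gamma_0$ is real, bounded and uniformly Lipschitz in $y$. Hence $\psi\{\Lambda(b-\beta)\}$ is represented in the same way by $\Gamma_0\{z,\Lambda(y-x'\beta)\}$.

The monomials of degree $j$ in $x$ are linearly independent functions of $z\in B$. Using a dual basis in $L^2(B)$, each monomial of degree $j$ in $b$ can therefore be written as $\int_BP(z)(x'b)^j\,dz$ with a polynomial $P$.

Apply Lemma A.6 to the monomials of degree at most $m_0$ and to the functions $\psi\{\Lambda(b-\beta)\}$, where $\Lambda\le n$ and $\beta$ runs through an $n^{-2}$-net of $\{|\beta|\le n\}$. From a countable dense subset of $\mathcal Q(K)$, choose $\tilde\mu$ to minimize the largest deviation from these estimates, up to $1/n$. With probability at least $1-1/n$, every function in the family has integral at most $C(\log n/n)^{1/2}$ in absolute value against $\tilde\mu-\mu$.

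Moving $\beta$ off the net changes an integral by at most $C/n$. For $|\beta|>n$, the integral itself is at most $C/n$. So Lemma A.5 applies with $\delta=C(\log n/n)^{1/2}$. The exceptional event adds at most $2R/n$ to the risk. Since $\eta$ in Lemma A.5 can be arbitrarily small, the theorem follows. ∎

**Proof of Corollary 4.1.** Work on the event of Lemma A.3. An interval within one segment is not unstable. So each of the disjoint intervals $(\hat k_{j-1},\hat k_j]$ contains a pair $k_i,k_i+1$, and $\hat m\le m$.

Now assume the three conditions. If $(k_j-L,k_j+L]$ were not unstable, then $W\{(\mu_j)_z,(\mu_{j+1})_z\}\le4C_0R/\ell$ at the centers of all cubes of level $\ell$. This would give $\Delta(\mu_j,\mu_{j+1})\le6C_0R/\ell$. For suitable constants, that contradicts Theorem 4.1 and the third condition.

Suppose $k_{j-1}\le\hat k_{j-1}\le k_{j-1}+L$, as holds for $j=1$. Then $(\hat k_{j-1},k_j]$ lies in one segment, while $(\hat k_{j-1},k_j+L]$ contains the unstable interval $(k_j-L,k_j+L]$. Hence $k_j<\hat k_j\le k_j+L$. Induction completes the proof. ∎
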